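# A short convergence proof for the conditional gradient method in vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Yang and Zhao (arXiv:2109.11296) introduced a conditional gradient method for vector optimization problems ordered by a closed, convex and pointed cone with nonempty interior. Their main result is that all accumulation points are stationary under an Armijo, an adaptive or a nonmonotone step size rule. We prove the three cases by one short argument, under the same hypotheses. Each rule yields the same decrease inequality in the cone order, and it suffices to pass to the limit in this inequality along one subsequence. The proof needs neither the continuity of the optimal value of the subproblem nor the convexity or monotonicity of the oriented distance function. It also uses no summation, no mean value theorem and no separate treatment of vanishing step sizes.

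## 1 Introduction

Let $C\subseteq\mathbb R^m$ be a closed, convex and pointed cone with nonempty interior. We write $y\preceq z$ if $z-y\in C$, and $y\prec z$ if $z-y\in\operatorname{int}(C)$. This paper concerns the problem

$$
\min\nolimits_C\ F(x)\qquad\text{s.t.}\quad x\in\Omega, \tag{1}
$$

where $F:\mathbb R^n\to\mathbb R^m$ is continuously differentiable, with Jacobian $JF$, and $\Omega\subseteq\mathbb R^n$ is nonempty, compact and convex. A point $x\in\Omega$ is *weakly efficient* if no $z\in\Omega$ satisfies $F(z)\prec F(x)$.

Many scalar descent methods have vector counterparts. Steepest descent was extended to $C=\mathbb R^m_+$ by Fliege and Svaiter [1], and to general cones by Graña Drummond and Svaiter [2]. Assunção et al. [3] extended the conditional gradient method to $C=\mathbb R^m_+$ and asked about other cones. Chen et al. [4] answered with a method built on the oriented distance function [5]. They considered an Armijo rule, an adaptive rule and a nonmonotone rule modelled on [6]. Their main result [4, Theorems 6, 8 and 11] is that every accumulation point is stationary under each rule. Our references to [4] are to the arXiv version of September 2021.

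The analysis in [4] first proves that the optimal value of the subproblem is continuous. It then converts the vector inequalities into scalar ones, using the sublinearity and monotonicity of the oriented distance function from [7]. Each rule has its own convergence proof, and the two line search proofs split according to whether the step sizes tend to zero. Zhou et al. [8] follow the same pattern for the Armijo rule. For $m=1$, Yagishita [9] extended the classical result of [10, Section 2.2] to composite problems with a nonmonotone line search. That proof uses semicontinuity of the gap function, the same split, and the mean value theorem.

The aim here is to show that these steps can be dropped if one stays in the cone order. All three rules satisfy a single vector inequality, (8) below, and the theorem follows from it in three short paragraphs. The adaptive rule fits this scheme because it satisfies the vector Armijo inequality, which we deduce from an elementary fact about balls contained in $-C$ (Lemma 1(ii)).

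Several ingredients are known, and we reprove those we use.

- Excluding an accumulation point by a uniform decrease near it is the classical principle of Polak [11] and Zangwill [12].
- Testing a fixed trial step at the limit point appears, in contrapositive form, in [1, 2, 4].
- The identities in Proposition 1 are in [4].
- The first inequality in the proof of Proposition 2 is the descent lemma of [4], which follows an idea of Bauschke et al. [13]. The scalar form of Proposition 2 is standard; see [14, Lemma 3.4].

The contribution is the reduction of all three rules to (8) for an arbitrary cone and norm, and the resulting common proof.

Section 2 collects the definitions and one lemma. Section 3 recalls the method and its step size rules. Section 4 contains the convergence proof, and Section 5 concludes.

## 2 Preliminaries

Since $C$ is a closed convex cone, inequalities $\preceq$ may be added, multiplied by nonnegative numbers and passed to the limit. A strict inequality $\prec$ survives small perturbations of both sides, and stays strict when chained with $\preceq$. Since $C$ is pointed, $y\prec0$ and $0\preceq y$ cannot both hold.

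Fix any norm $\|\cdot\|$ on $\mathbb R^m$, and let $\operatorname{dist}$ be the associated distance. The Euclidean norm on $\mathbb R^n$ is denoted by $\|\cdot\|_2$.

**Definition 1** ([5]). The *oriented distance function* of $-C$ is

$$
\varphi(y)=\operatorname{dist}(y,-C)-\operatorname{dist}\big(y,\mathbb R^m\setminus(-C)\big).
$$

We need only two facts about $\varphi$. The second is used only for the adaptive rule.

**Lemma 1.**

(i) *The function $\varphi$ is continuous, and $\varphi(y)<0$ if and only if $y\prec0$.*

(ii) *If $y\prec0\prec e$, then $|\varphi(y)|\,e\preceq-\varphi(e)\,y$.*

*Proof.* (i) Both distances are continuous, and at each point at least one of them vanishes. So $\varphi(y)<0$ exactly when $y$ has positive distance from the complement of $-C$, that is, when $y\prec0$.

(ii) Let $-c$ be a point of $-C$ nearest to $e$. Since $e\notin-C$, we have $\varphi(e)=\|e+c\|>0$. The closed ball with center $y$ and radius $|\varphi(y)|$ lies in the closed set $-C$, so

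$$
y+|\varphi(y)|\,\frac{e+c}{\varphi(e)}\preceq0 .
$$

Multiply by $\varphi(e)$ and use $0\preceq c$. ∎

**Definition 2.** A point $x\in\Omega$ is *stationary* for (1) if no $s\in\Omega$ satisfies $JF(x)(s-x)\prec0$.

A map $H:\mathbb R^n\to\mathbb R^m$ is *$C$-convex* on $\Omega$ if

$$
H(x+\lambda(z-x))-H(x)\preceq\lambda\,(H(z)-H(x))
$$

for all $x,z\in\Omega$ and $\lambda\in[0,1]$. If $H$ is also differentiable, dividing by $\lambda$ and letting $\lambda\downarrow0$ gives

$$
JH(x)(z-x)\preceq H(z)-H(x),\qquad x,z\in\Omega. \tag{2}
$$

## 3 Conditional gradient method for vector optimization

The method and the three rules below are those of [4].

**CondG algorithm.** Take $x^0\in\Omega$ and repeat the following for $k=0,1,\dots$

**Step 1.** Choose any

$$
s^k\in\operatorname*{argmin}_{s\in\Omega}\ \varphi\big(JF(x^k)(s-x^k)\big), \tag{3}
$$

and put $d^k=s^k-x^k$, $\ y^k=JF(x^k)d^k$ and $v^k=\varphi(y^k)$.

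**Step 2.** Stop if $v^k=0$. Otherwise select $t_k\in(0,1]$ and put $x^{k+1}=x^k+t_kd^k$.

The minimum in (3) exists by compactness, and the iterates stay in $\Omega$ by convexity. The choice $s=x^k$ shows that $v^k\le\varphi(0)=0$. By Lemma 1(i), the algorithm stops exactly when $x^k$ is stationary. We therefore consider only runs that do not stop. For these, $d^k\neq0$ and

$$
y^k\prec0\qquad\text{for all }k. \tag{4}
$$

**Nonmonotone line search.** Fix $\beta,\delta\in(0,1)$, $\tau\in(0,1]$ and $\eta_{\max}\in[0,1)$. The step $t_k$ is the largest $t\in T=\{\tau,\tau\delta,\tau\delta^2,\dots\}$ with

$$
F(x^k+td^k)\preceq D^k+\beta t\,y^k. \tag{5}
$$

The reference values are defined, with arbitrary weights $\eta_k\in[0,\eta_{\max}]$, by

$$
D^0=F(x^0),\qquad D^{k+1}=\eta_{k+1}D^k+(1-\eta_{k+1})F(x^{k+1}). \tag{6}
$$

**Armijo step size.** This is the case $\eta_{\max}=0$, in which $D^k=F(x^k)$.

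**Adaptive step size.** For this rule only, one assumes as in [4] that $L>0$ and $e\in\operatorname{int}(C)$ satisfy

$$
\varphi(e)<2\qquad\text{and}\qquad\tfrac L2\|\cdot\|_2^2\,e-F\ \text{ is $C$-convex on }\Omega. \tag{A}
$$

The step is

$$
t_k=\min\Big\{1,\ \frac{|v^k|}{L\|d^k\|_2^2}\Big\}. \tag{7}
$$

Here too we write $D^k=F(x^k)$.

The next standard observation (compare [2, Proposition 2.1]) will be applied both at the iterates and at their accumulation points.

**Lemma 2.** *If $JF(x)d\prec0$, then $F(x+td)\prec F(x)+\beta t\,JF(x)d$ for some $t\in T$.*

*Proof.* As $t\downarrow0$, the vector $t^{-1}(F(x+td)-F(x))-\beta JF(x)d$ tends to $(1-\beta)JF(x)d$, which lies in the open set $-\operatorname{int}(C)$. ∎

## 4 Convergence analysis

We first check that each rule admits a constant $\gamma>0$ such that

$$
D^{k+1}\preceq D^k+\gamma\,t_k\,y^k\qquad\text{for all }k. \tag{8}
$$

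### 4.1 Analysis of the Armijo and nonmonotone step sizes

**Proposition 1.** *Under either line search, $t_k$ is well defined, $F(x^k)\preceq D^k$ for all $k$, and (8) holds with $\gamma=(1-\eta_{\max})\beta$.*

*Proof.* Suppose that $F(x^k)\preceq D^k$, as is true for $k=0$. By (4) and Lemma 2, some $t\in T$ satisfies (5). Hence $t_k$ exists, and $F(x^{k+1})-D^k\preceq\beta t_ky^k\preceq0$. Now (6) gives

$$
\begin{aligned}
F(x^{k+1})-D^{k+1}&=\eta_{k+1}\big(F(x^{k+1})-D^k\big)\preceq0,\\
D^{k+1}-D^k&=(1-\eta_{k+1})\big(F(x^{k+1})-D^k\big)\preceq\gamma t_ky^k .
\end{aligned}
$$

The first line continues the induction, and the second is (8). ∎

### 4.2 Analysis of the adaptive step size

**Proposition 2.** *Under (A), the adaptive step size satisfies (8) with $\gamma=1-\varphi(e)/2$.*

*Proof.* Apply (2) to $H=\frac L2\|\cdot\|_2^2\,e-F$ with $x=x^k$ and $z=x^{k+1}$. Since $\|z\|_2^2-\|x\|_2^2-2\langle x,z-x\rangle=\|z-x\|_2^2$, this gives the first inequality in

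$$
\begin{aligned}
F(x^{k+1})-F(x^k)&\preceq t_ky^k+\tfrac12Lt_k^2\|d^k\|_2^2\,e\\
&\preceq t_ky^k+\tfrac12t_k|\varphi(y^k)|\,e\\
&\preceq\big(1-\tfrac12\varphi(e)\big)\,t_ky^k .
\end{aligned}
$$

The second follows from (7), and the third from Lemma 1(ii). ∎

### 4.3 Analysis of CondG algorithm with the three step sizes

**Theorem 3.** *Let $\{x^k\}$ be generated by the CondG algorithm with the Armijo step size, with the nonmonotone line search, or with the adaptive step size under (A). Then all accumulation points of $\{x^k\}$ are stationary for (1).*

*Proof.* Suppose that an accumulation point $\hat x$ is not stationary, and take $s\in\Omega$ with $JF(\hat x)(s-\hat x)\prec0$. The vectors $d^k\in\Omega-\Omega$ and $D^k\in\operatorname{conv}F(\Omega)$ are bounded. So there is an infinite index set $K$ along which

$$
(x^k,d^k,D^k)\to(\hat x,\hat d,\hat D),\qquad y^k\to\hat y:=JF(\hat x)\hat d .
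$$

By (3), $\varphi(y^k)\le\varphi(JF(x^k)(s-x^k))$. Passing to the limit and using Lemma 1(i), we get $\varphi(\hat y)<0$, that is, $\hat y\prec0$.

There is $t>0$ such that $t_k\ge t$ for all large $k\in K$. For the adaptive rule this is immediate from (7), since $v^k\to\varphi(\hat y)<0$ along $K$ and $\{d^k\}$ is bounded. For the line searches, take the $t\in T$ given by Lemma 2 at $(\hat x,\hat d)$. The inequality in that lemma is strict, so for all large $k\in K$, continuity and Proposition 1 give

$$
F(x^k+td^k)\prec F(x^k)+\beta t\,y^k\preceq D^k+\beta t\,y^k .
$$

Thus $t$ satisfies (5), and $t_k\ge t$.

By (4) and (8), $D^l\preceq D^{k+1}$ for all $l>k$. Letting $l\to\infty$ in $K$, and using (4) and (8) again, we obtain

$$
\hat D\preceq D^{k+1}\preceq D^k+\gamma t\,y^k\qquad\text{for all large }k\in K .
$$

In the limit, $\hat D\preceq\hat D+\gamma t\,\hat y$. Hence $0\preceq\hat y$, which contradicts $\hat y\prec0$. ∎

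**Corollary 4.** *If, in addition, $F$ is $C$-convex on $\Omega$, then all accumulation points of $\{x^k\}$ are weakly efficient.*

*Proof.* If $F(z)\prec F(\hat x)$ for some $z\in\Omega$, then (2) gives $JF(\hat x)(z-\hat x)\prec0$. So $\hat x$ is not stationary, and by Theorem 3 it is not an accumulation point. ∎

**Remark 1.** Corollary 4 is the convex result announced in the abstract and introduction of [4]. Theorems 7, 9 and 12 there are worded as convergence of $\{x^k\}$. They must be read in the sense of accumulation points, because the whole sequence need not converge. Bolte et al. [15] showed this for the scalar adaptive rule, however the subproblem solutions are selected. They also noted that ties in the subproblem give easy counterexamples. The following one is of that kind and covers all three rules.

**Example 1.** Let $m=1$, $C=\mathbb R_+$ and $\varphi(y)=y$. Take $\Omega=[0,1]^2$, $F(x)=x_1$ and $x^0=(1,0)$, with $\tau=\frac12$, $L=4$ and $e=1$. Both $(0,1)$ and $(0,0)$ always solve (3). Use $(0,1)$ until $x_2^k\ge\frac34$, then $(0,0)$ until $x_2^k\le\frac14$, and so on.

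Then $|d_2^k|\ge\frac14$, so $\|d^k\|_2^2\ge(x_1^k)^2+\frac1{16}\ge\frac12x_1^k=\frac12|v^k|$. Hence $t_k\le\frac12$ under every rule, so $x_1^k>0$ for all $k$ and the run is infinite. By Theorem 3, $x_1^k\to0$. If one vertex $s$ were used for all $k\ge k_0$, then

$$
x^k-s=\frac{x_1^k}{x_1^{k_0}}\,(x^{k_0}-s)\to0,
$$

which would force a switch. So there are infinitely many switches, and $\{x^k\}$ does not converge.

## 5 Conclusion

The three stationarity theorems of [4] follow, under their original hypotheses, from the single inequality (8) and a limit along one subsequence. The proof also shows how little is required of the oriented distance function. Its metric meaning enters only through Lemma 1(ii), where it turns the hypothesis $\varphi(e)<2$ into positivity of the Armijo constant $1-\varphi(e)/2$. The two line searches use only Lemma 1(i). For them, Theorem 3 therefore remains true when $\varphi$ is replaced by any continuous function that is negative exactly on $-\operatorname{int}(C)$.
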